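\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\hK}{\widehat K}
\newcommand{\hS}{\widehat S}
\newcommand{\pv}{\,\mathrm{p.v.}\!}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title[Eigenvectors of Hankel type random matrices]{A localization transition for the eigenvectors of Hankel type Gaussian matrices}
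\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hankel matrix, Reverse Circulant matrix, localization, Boltzmann equation}
\subjclass[2020]{Primary 60B20; secondary 15B05, 82B44, 82C40}

\begin{document}

\begin{abstract}
We study $n\times n$ Gaussian matrices with link function $i+j \pmod m$, when $m$ and $n/m$ tend to infinity and $n/m$ stays away from the integers. A typical eigenvector with non-zero eigenvalue concentrates on one Fourier frequency if and only if $m\ll n/\log n$. Its largest Fourier weight vanishes if and only if $m\gg n/\log n$. For $m\sim tn/\log n$, with the fractional part of $n/m$ tending to an irrational number, we find the limiting law of the size-biased Fourier weight for every $t$. It is given by a Boltzmann equation of the kind proposed by Levitov for critical long-range hopping.
\end{abstract}
\maketitle

\section{Introduction}
Let $x_0,x_1,\ldots$ be independent standard Gaussian variables. For a \emph{modulus} $m=m_n$, put
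\begin{equation}\label{eq:A}
A_n=n^{-1/2}\big(\big(x_{(i+j)\bmod m}\big)\big)_{0\le i,j<n},\qquad \theta=n/m .
\end{equation}
This is the Hankel matrix if $\theta\le1/2$ and the Reverse Circulant matrix if $\theta=1$. Their limiting spectral distributions (LSD) were obtained in \cite{BDJ} and \cite{BM} respectively. The second one is the symmetrized Rayleigh law, with density
\[
\rho(E)=|E|e^{-E^2}.
\]
Basak, Bose and Mukherjee \cite{BBM} introduced the family \eqref{eq:A} to connect these two matrices. They proved that the LSD exists for each fixed $\theta$ and is continuous in $\theta$, and they identified it for integer $\theta$. They also pointed to the regime $\theta\to\infty$, where the moment method gives no information.

The two ends of the family appear to have very different eigenvectors. Every eigenvector of the Reverse Circulant is a pure sinusoid. For Hankel matrices, the computations of Bogomolny and Giraud \cite{BG} indicate that the eigenvectors are multifractal in the Fourier basis. Sen and Vir\'ag \cite{SV} had earlier conjectured Fourier localization for Toeplitz matrices. One may therefore ask where in the family the eigenvectors cease to be sinusoids, and what they turn into.

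We show that such a transition takes place inside the regime $\theta\to\infty$. Provided $\theta$ stays away from the integers, it occurs at $\theta\asymp\log n$ (Theorem \ref{thm:threshold}). If moreover the fractional part of $\theta$ has an irrational limit, we describe the critical window by a nonlinear kinetic equation (Theorems \ref{thm:kinetic} and \ref{thm:window}). The limiting distribution of the rescaled non-zero eigenvalues is $\rho$ throughout, so it shows no trace of the transition.

The mechanism is as follows. In the Fourier basis, $A_n$ is equivalent to a random block diagonal matrix with an added hopping term of size $\theta^{-1}|y-z|^{-1}$ between frequencies $y$ and $z$. An eigenvector meets a resonant partner with probability of order $1/\theta$ on each of about $\log n$ dyadic scales. Levitov \cite{L90,L99} argued heuristically that, for hopping of this kind, successive resonances behave like collisions in a dilute gas, and he wrote down the resulting Boltzmann equation \cite[eq.~(8)]{L99}. Our equation is his, with a symplectic form in place of his scalar product. We derive it for all kinetic times, and we are not aware of an earlier rigorous derivation from a random matrix model. Results such as \cite{AM}, for summable hopping, and \cite{SW}, for the ultrametric ensemble off its critical point, do not cover this borderline decay.

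Several ingredients of the proof have precedents. The Fourier representation is analogous to that of \cite{SV}. The stability of displacement structure under Schur complements is classical \cite{GKO}. Our resolvent bound combines the contour shift of \cite{CFS} with polynomial extrapolation in the spirit of \cite{BKSVZ}. The use of Povzner's inequality to exclude loss of energy follows \cite{MW}, and uniqueness by coupling goes back to \cite{T}.

The paper is arranged as follows. Section \ref{sec:main} fixes the terminology and states the results. Section \ref{sec:res} contains three lemmas on resolvents. Section \ref{sec:flow} follows an eigenvector from one scale to the next. Section \ref{sec:kin} treats the kinetic equation, and Section \ref{sec:eig} returns to $A_n$.

\section{Preliminaries and Main Results}\label{sec:main}
We write $\{\theta\}$ for the fractional part of $\theta$, and $t_n=\theta^{-1}\log n$.

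\medskip\noindent
\textbf{Assumption 1.} $m\to\infty$, $\theta\to\infty$, and $\{\theta\}$ stays in a compact subset of $(0,1)$.

\medskip\noindent
\textbf{Assumption 2.} $t_n\to t\in[0,\infty)$, and $\{\theta\}$ converges to an irrational number.

\medskip
For $\theta\ge1$ the matrix $A_n$ has almost surely $m$ non-zero eigenvalues. They are simple and their eigenvectors are $m$-periodic. For an integer $0\le y\le m/2$, let $V_y\subset\R^m$ be the span of $(\cos(2\pi yl/m))_l$ and $(\sin(2\pi yl/m))_l$. The \emph{Fourier weight} $w_v(y)$ of a periodic vector $v$ is the proportion of the squared norm of one period that lies in $V_y$.

Choose one of the non-zero eigenvalues uniformly at random. Call it $\sqrt\theta\,E_n$, and let $v$ be its eigenvector. Then choose $y$ with probability $w_v(y)$, and set $W_n=w_v(y)$. Thus $\E W_n^{k-1}=\E\sum_yw_v(y)^k$.

\begin{theorem}\label{thm:threshold}
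Under Assumption 1 the following hold, with convergence in probability.

\noindent(i) $\max_yw_v(y)\to1$ if and only if $t_n\to0$.

\noindent(ii) $\max_yw_v(y)\to0$ if and only if $t_n\to\infty$.
\end{theorem}

Part (ii) has the following consequence for the original family of \cite{BBM}.

\begin{cor}\label{cor:fixed}
For each $\eta\in(0,1/2)$ there is a $\theta_0$ with the following property. If $\theta_1\ge\theta_0$ is fixed, $\eta\le\{\theta_1\}\le1-\eta$ and $m=\lfloor n/\theta_1\rfloor$, then $\limsup_n\E\max_yw_v(y)\le\eta$.
\end{cor}

To describe the critical window, regard $\C^2$ as $\R^4$, with the symplectic form
\[
\omega(s,\sigma)=\im(\bar s_1\sigma_1-\bar s_2\sigma_2)=\langle s,\Omega\sigma\rangle .
\]
The matrix $\Omega$ is orthogonal and antisymmetric. Our state space consists of the pairs $(a,R)$ with $a\in\C^2\setminus\{0\}$ and $R\ge1$, and we write $s=a/\sqrt R$. Let $\mathcal D$ be the class of functions $F(a,R)$, of class $C^2$ in $a$ and $C^1$ in $R$, for which
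\[
\|F\|:=\sup\big(|F|+|a||\nabla_aF|+|a|^2|\nabla_a^2F|+(R+|a|^2)|\partial_RF|\big)<\infty .
\]
For $\sigma\in\C^2$ put
\[
\cL_\sigma F(a,R)=|\omega(\sigma,a)|\pv\int_\R\big[F(a+\tau\sigma,R+\tau^2)-F(a,R)\big]\frac{d\tau}{\tau^2},
\]
and let $\cL_\mu=\int\cL_\sigma\,\mu(d\sigma)$. Taylor's formula gives $|\cL_\sigma F|\le C\|F\|(1+|\sigma|^2)$, also when the integral is restricted to $|\tau|>\tau_0$. The \emph{kinetic equation} is
\begin{equation}\label{eq:kin}
\frac{d}{du}\sP_u(F)=\sP_u(\cL_{\mu_u}F),\quad F\in\mathcal D,\qquad \mu_u=\text{law of $s$ under }\sP_u .
\end{equation}
A \emph{solution} is a weakly continuous family of probability measures $(\sP_u)_{u\ge0}$ that satisfies \eqref{eq:kin} in integrated form and has $\sP_u(|s|^4)$ locally bounded.

\begin{theorem}\label{thm:kinetic}
Let $\sP_0$ be the law under which $R=1$ and $a$ is uniform on the torus $|a_1|=|a_2|=1$. Then \eqref{eq:kin} has exactly one solution starting from $\sP_0$. If $R_u$ has the law of $R$ under $\sP_u$, then
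\[
\pi u\le\E\log R_u\le2\pi u ,
\]
and $R_u\to\infty$ in probability as $u\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:window}
Let Assumptions 1 and 2 hold, and put $\kappa(E)=\frac2\pi E^2e^{-E^2}$. Then $(E_n,W_n)$ converges in distribution to a pair $(E,W)$. The variable $E$ has density $\rho$, and given $E$, the variable $W$ has the law of $1/R_{\kappa(E)t}$.
\end{theorem}

\begin{remark}
Put $\tau=\sqrt R\tan\vartheta$. A jump then sends $s$ to $s\cos\vartheta+\sigma\sin\vartheta$ and multiplies the weight $1/R$ by $\cos^2\vartheta$. It occurs at rate $|\omega(\sigma,s)|\,d\vartheta/\sin^2\vartheta$. So $\mu_u$ solves a Boltzmann equation of Kac type without angular cutoff, and $\vartheta$ is the mixing angle of two resonant eigenvectors.
\end{remark}

\begin{remark}
Some condition on $\{\theta\}$ is necessary: if $m$ divides $n$, then $W_n=1$ whatever the value of $t_n$. Our proofs use the Gaussian law and $\theta\to\infty$. They do not cover general input sequences or the Hankel matrix itself.
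\end{remark}

\section{Resolvent estimates}\label{sec:res}
Put $\alpha=\{\theta\}$ and $\ep=1/(\lfloor\theta\rfloor+1)$, so that $\ep\log m=(1+o(1))t_n+o(1)$. Let $G=m^{-1/2}((x_{(i+j)\bmod m}))$ be the $m\times m$ Reverse Circulant. Let $P$ be the projection of $\R^m$ onto its first $\alpha m$ coordinates, and let $M=1-\ep P$. If $U$ extends vectors of $\R^m$ periodically to length $n$, then $A_n=\theta^{-1/2}UGU^T$ and $U^TU=\lfloor\theta\rfloor M^{-1}$. Hence the non-zero eigenpairs of $A_n$ are
\begin{equation}\label{eq:pencil}
\big(\lfloor\theta\rfloor\theta^{-1/2}E,\ UM\phi\big),\qquad\text{where } G\phi=EM\phi .
\end{equation}

We call frequencies \emph{sites}. For $0<y<m/2$ we identify $\zeta\in\C$ with the vector $(\sqrt{2/m}\,\re(\zeta e^{2\pi iyl/m}))_l\in V_y$. Then $G$ is block diagonal, with blocks $G_y\zeta=g_y\bar\zeta$. The $g_y$ are independent, with density $\pi^{-1}e^{-|g|^2}$. At the one-dimensional sites $0$ and $m/2$, the blocks are independent real Gaussians. Also
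\begin{equation}\label{eq:P}
\langle\zeta,P_{yz}\zeta'\rangle=\frac1m\re\sum_{l<\alpha m}\big(\bar\zeta\zeta'e^{2\pi i(z-y)l/m}+\zeta\zeta'e^{2\pi i(z+y)l/m}\big).
\end{equation}
All operators are real-linear, and $T$ as a superscript is the real transpose. Complex spectral parameters refer to the complexification, whose imaginary unit is written $\ii$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ of a matrix are the operator, Hilbert--Schmidt and trace norms.

We compare \eqref{eq:pencil} with a translation invariant model on $\ell^2(\Z;\C)$. There $G$ has i.i.d.\ blocks $g_y\bar\zeta$ as above, $X$ is multiplication by $y$, and
\[
\Pi_{yz}=\int_0^\alpha e^{2\pi i(z-y)\tau}d\tau,\qquad S_y\zeta=(\zeta,e^{2\pi i\alpha y}\zeta),\qquad S\psi=\sum_yS_y\psi(y).
\]
The operator $\Pi$ is an orthogonal projection. Fix $E>0$; constants may depend on it. Put $K=G-E+\ep E\,\Pi$ and $\gamma=\ep E/2\pi$. Computing the integral gives the \emph{displacement identity}
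\begin{equation}\label{eq:disp}
[X,K]=\gamma S^T\Omega S .
\end{equation}
Subscripts denote restriction to sets of sites. Summing the geometric series in \eqref{eq:P} shows that, for fixed $\delta>0$,
\begin{equation}\label{eq:smooth}
(P-\Pi)_{yz}=m^{-1}\Phi_y(z/m)S_z,\qquad \delta\le z/m\le\tfrac12-\delta,\quad 0\le y\le m/2 .
\end{equation}
Here $\Phi_y$ is matrix valued, with all derivatives bounded uniformly in $y$ and $m$, and we set $\Pi_{yz}=0$ if $y$ is one-dimensional.

The first lemma requires smallness only in the operator norm. This is essential, since the rows of $\Pi$ are not summable.

\begin{lemma}\label{lem:res}
There are $\beta,C>0$ such that the following hold for every finite set of sites, every deterministic real symmetric $B$ with $\|B\|\le\beta$, and every unit vector $v$. Put $H=G-E-B$ and $Y=\langle v,H^{-1}v\rangle$.

\noindent(i) If all sites are two-dimensional and $0<\tau\le\beta$, then
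\[
\E\frac{Y}{1-\ii\tau Y}=\mathfrak m+O(\|B\|+\tau),
\]
where $\mathfrak m$ depends only on $E$, and $\im\mathfrak m=\pi\rho(E)$.

\noindent(ii) $\PP(\|A_1H^{-1}A_2\|_2>x)\le C\|A_1\|_2\|A_2\|_2/x$ for deterministic $A_1,A_2$.

\noindent(iii) $\E\big[\|H^{-1}v\|^2;\ H\text{ has no eigenvalue in }[-\eta,\eta]\big]\le C/\eta$.
\end{lemma}

\begin{proof}
Allow $B$ to be complex, with $\im B\ge0$. Let $\re z>E/2$, $\im z>0$ and $\mathsf g=(G-z)^{-1}$. We claim that
\begin{equation}\label{eq:terms}
\big\|\E\,\mathsf g(B\mathsf g)^d\big\|\le C^{d+1}\|B\|^d,\qquad d\ge0 .
\end{equation}
Write $G_y=\varrho_yO_y$, where $O_y$ is a uniform reflection and $\varrho_y$ has density $2\varrho e^{-\varrho^2}$. Rotate each $\varrho_y$-integral by the angle $-\pi/8$. At a one-dimensional site, rotate the whole real line. No pole is crossed, and $\|\mathsf g\|\le C$ on the new contours. The law at site $y$ becomes a complex measure of mass one and total variation at most $\sqrt2$. Write it as $(1+h_{y1}+\ii h_{y2})\nu_y$, where $\nu_y$ is a probability measure and the $h_{yk}$ are real, bounded by $3$, and centered under $\nu_y$. Consider
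\[
p(c_1,c_2)=\int\mathsf g(B\mathsf g)^d\prod_y(1+c_1h_{y1}+c_2h_{y2})\,d\nu_y .
\]
Each term in the expansion of the matrix product involves at most $d+1$ sites. Hence $p$ is a polynomial of degree at most $d+1$. On $[-\frac16,\frac16]^2$ it is an average against a probability measure, so $\|p\|\le C^{d+1}\|B\|^d$ there. Bernstein's bound on the growth of a polynomial off an interval, applied in each variable, gives \eqref{eq:terms} for $p(1,\ii)$.

The Neumann series represents $\E(G-z-B)^{-1}$ when $\im z$ is large. If $\|B\|$ is small, \eqref{eq:terms} and analytic continuation extend this to all our $z$. Therefore
\begin{equation}\label{eq:avg}
\E(G-z-B)^{-1}=\E\,\mathsf g+O(\|B\|),\qquad\|\E\,\mathsf g\|\le C .
\end{equation}
At a two-dimensional site, $\E\,\mathsf g$ is the Stieltjes transform of $\rho$ times the identity. Apply \eqref{eq:avg} to $B+\ii\tau vv^T$ and let $z\to E$. This proves (i), and shows that the expectation in (i) is bounded for every set of sites.

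Taking imaginary parts gives $\PP(|Y|>1/\tau)\le C\tau$. By polarization, (ii) holds when $A_1$ is a row and $A_2$ is a column. The general case follows by multiplying on both sides by independent Gaussian vectors $\xi,\xi'$. Indeed, for any matrix $N$, the Paley--Zygmund inequality gives $|\langle\xi,N\xi'\rangle|\ge\|N\|_2/2$ with probability at least $1/16$.

On the event in (iii) we have $\|H^{-1}v\|^2\le2\eta^{-1}\im\langle v,(H-\ii\eta)^{-1}v\rangle$, so (iii) follows from \eqref{eq:avg}.
\end{proof}

Let $H$ be a symmetric operator on a finite set of sites, and let $x$ be a two-dimensional site. For $e\in\C$, let $\cE e$ be the vector $\psi$ such that $\psi(x)=e$ and $H\psi$ vanishes off $x$. When $e$ is uniform on the unit circle and independent of everything else, we call $\psi$ the \emph{cavity vector} of $H$ at $x$. It does not depend on $g_x$. The next lemma, a Kac--Rice formula, relates cavity vectors to eigenvectors.

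\begin{lemma}\label{lem:KR}
Let $H_\lambda=G-B-\lambda M$, with deterministic symmetric $B$ and $M>0$. Let $(\lambda_j,\phi_j)$ solve $H_{\lambda_j}\phi_j=0$ and $\langle\phi_j,M\phi_j\rangle=1$. Let $\psi=\cE(\lambda)e$ be the cavity vector of $H_\lambda$ at $x$, and put $\Sigma(\lambda)=G_x-\cE(\lambda)^TH_\lambda\cE(\lambda)$. Then, for measurable $\Phi\ge0$ that is even in its second argument,
\[
\E\sum_j|\phi_j(x)|^2\Phi(\lambda_j,\phi_j,G)=\int\E\Big[\mathcal J\,\Phi\Big(\lambda,\frac{\psi}{\langle\psi,M\psi\rangle^{1/2}},G^*\Big)\Big]d\lambda .
\]
Here $\mathcal J=|\tr\Sigma|\,e^{-|\Sigma e|^2}$, and $G^*$ is $G$ with $g_x$ replaced by the solution of $g_x\bar e=\Sigma e$. The average of $\mathcal J$ over $e$ is bounded by an absolute constant. If $H_\lambda=G-E-B'$ with $\|B'\|\to0$, then $\Sigma\to E$ in probability and $\mathcal J\to2\rho(E)$ in $L^1$.
\end{lemma}

\begin{proof}
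When the $|g_y|$ are large and widely separated, the $\lambda_j$ are distinct by the min-max principle. So their discriminant is a non-zero polynomial in $G$, and they are almost surely distinct.

Condition on all $g_y$ with $y\ne x$. The gradient of $\lambda_j$ in $g_x$ has length $|\phi_j(x)|^2$. Hence the finitely many $\lambda$ at which $\cE(\lambda)$ is undefined do not contribute. For other $\lambda$, the vector $\cE(\lambda)e$ is a null vector exactly when $g_x\bar e=\Sigma e$. Write $\Sigma e=\sigma_0e+\sigma\bar e$, with $\sigma_0=\frac12\tr\Sigma$, and $e=e^{i\varphi}$, with $0\le\varphi<\pi$. The condition becomes $g_x=\sigma_0e^2+\sigma$. The Jacobian of $(\lambda,\varphi)\mapsto g_x$ is
\[
2|\sigma_0|\,\langle e,\Sigma'(\lambda)e\rangle=|\tr\Sigma|\,\langle\psi,M\psi\rangle .
\]
Since $|\phi_j(x)|^2=1/\langle\psi,M\psi\rangle$, the area formula gives the identity.

The average of $\mathcal J$ over $e$ is the integral of $\pi^{-1}e^{-|g|^2}$ along a circle, which is uniformly bounded. Finally, $\Sigma=E+O_P(\|B'\|)$ by Lemma \ref{lem:res}(ii).
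\end{proof}

Let $\psi$ be the cavity vector of $K_I$ at $x\in I$, and put $a=S\psi$. The subscript $\circ$ denotes restriction to $I\setminus\{x\}$. Applying \eqref{eq:disp} to $\psi$ gives
\begin{equation}\label{eq:Xpsi}
(X-x)\psi=-\gamma K_\circ^{-1}S_\circ^T\Omega a .
\end{equation}
In particular $a\ne0$, since otherwise $\psi$ would be supported at $x$ and $a$ would equal $S_xe$.

\begin{lemma}\label{lem:stab}
Let $I=\{y:|y-x|<r\}$, with $\ep\log r$ bounded. Let $\widetilde K$ be either the restriction of $K$ to a finite set containing $I$, or the matrix $G-EM$ on $\R^m$. In the second case assume $I\subset[\delta m,(\frac12-\delta)m]$ for a fixed $\delta>0$. Let $\widetilde\psi$ be the cavity vector of $\widetilde K$ at $x$, with the same $e$. Then, uniformly over deterministic $A$,
\[
\|A(X-x)\psi\|=O_P\big(\ep r^{1/2}\|A\|_2|a|\big),\qquad\|A(\widetilde\psi-\psi)\|=O_P\big(\ep r^{-1/2}\|A\|_2|a|\big).
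\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Xpsi} and Lemma \ref{lem:res}(ii).

For the second, we have $\widetilde\psi-\psi=-\widetilde K_\circ^{-1}Q\psi$. Here $\widetilde K_\circ$ omits the site $x$, and $Q$ is $\widetilde K-K_I$ restricted to the columns in $I$ and the rows other than $x$. We claim that
\[
Q=Q_0S+Q_1(X-x),\qquad\|Q_0\|_2\le C\ep r^{-1/2},\qquad\|Q_1\|_1\le C/r .
\]
For $y\notin I$ and $z\in I$, \eqref{eq:disp} gives
\[
K_{yz}=(y-x)^{-1}\big[\gamma S_y^T\Omega S_z+K_{yz}(z-x)\big].
\]
The formula $(i+j)^{-1}=\int_0^1\tau^{i-1}\tau^j\,d\tau$ gives $\|K_{I^c,I}\|_1\le C\ep\log(2r)\le C$. This proves the claim in the first case.

In the second case $Q$ also contains $\ep E(P-\Pi)$. In \eqref{eq:smooth} write
\[
\Phi_y(z/m)=\Phi_y(x/m)+m^{-1}(z-x)\Psi_y(z/m).
\]
Extend $\Psi_y$ to a smooth periodic function and expand it in a Fourier series. This shows that the kernel $\Psi_y(z/m)S_z$ has trace norm at most $C\sqrt{mr}$. The additional contributions to $\|Q_0\|_2$ and $\|Q_1\|_1$ are thus $O(\ep m^{-1/2})$ and $O(\ep/r)$, and the claim follows.

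Factor $Q_1=Q_2Q_3$ with $\|Q_2\|_2^2=\|Q_3\|_2^2=\|Q_1\|_1$. By \eqref{eq:Xpsi},
\[
A(\widetilde\psi-\psi)=-A\widetilde K_\circ^{-1}Q_0a+\gamma\,(A\widetilde K_\circ^{-1}Q_2)(Q_3K_\circ^{-1}S_\circ^T)\Omega a .
\]
Apply Lemma \ref{lem:res}(ii) to each of the three resolvents.
\end{proof}

\section{The flow across scales}\label{sec:flow}
Let $\psi_r$ be the cavity vector at $0$ of $K$ restricted to $I_r=\{|y|<r\}$, and put
\[
\xi_r=(a_r,R_r)=(S\psi_r,\|\psi_r\|^2),\qquad\text{so that }\xi_1=((e,e),1).
\]
Throughout this section $\ep\to0$, $\alpha$ stays in a compact subset of $(0,1)$, and $\ep\log r$ stays below a fixed bound, on which constants may depend. We write $\rho=\rho(E)$ and $\kappa=\kappa(E)=2E\rho/\pi$.

Fix $L=2^D$, and let $r<r'\le Lr$ and $J=I_{r'}\setminus I_r$. Constants $C$ are independent of $L$, while $C_L$ and the terms $o(\cdot)$ may depend on it. Let $\cF$ be generated by $e$ and the $g_y$ with $y\in I_r$. Eliminating the sites of $I_r\setminus\{0\}$ produces
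\[
T=K_\circ^{-1}K_{\circ J},\qquad\hK=K_J-K_{J\circ}T,\qquad\hS=S_J-S_\circ T .
\]
Multiplying \eqref{eq:disp} by $\binom{-T}{1}$ on the right and by its transpose on the left gives
\begin{equation}\label{eq:disp2}
[X,\hK]=\gamma\hS^T\Omega\hS .
\end{equation}
By \eqref{eq:disp} and \eqref{eq:Xpsi}, the vector $K\psi_r$ equals $\gamma X^{-1}\hS^T\Omega a_r$ on $J$. Put $V=-\gamma\hK^{-1}X^{-1}\hS^T\Omega$. Then $\psi_{r'}=\psi_r+Va_r-TVa_r$, and therefore
\begin{equation}\label{eq:step}
a_{r'}=\Gamma a_r,\qquad\Gamma=1+\hS V,\qquad\Big|\sqrt{R_{r'}}-\sqrt{R_r+\|Va_r\|^2}\Big|\le\|TVa_r\| .
\end{equation}

More generally, put $\Gamma(z)=1-\gamma\hS\hK^{-1}(X-z)^{-1}\hS^T\Omega$, so that $\Gamma=\Gamma(0)$. Substituting \eqref{eq:disp2} gives
\[
\Gamma(z)\hS(X-z)^{-1}\hK^{-1}=\hS\hK^{-1}(X-z)^{-1}.
\]
This has two consequences. First, $\Gamma^{-1}=1+\gamma\hS X^{-1}\hK^{-1}\hS^T\Omega$, so $\|\Gamma^{-1}-1\|=\|\Gamma-1\|$. Second, by the resolvent identity for $X$,
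\begin{equation}\label{eq:CD}
\Gamma(z')=\Gamma(z)\Big(1+\gamma(z-z')\hS(X-z)^{-1}\hK^{-1}(X-z')^{-1}\hS^T\Omega\Big).
\end{equation}

Let $\Xi_1=r^{-1/2}(\|T\|_2+\|S_\circ T\|_2)$ and $\Xi_2=\|K_{J\circ}T\|$. Since $\|K_{J\circ}\|_2^2\le C\ep^2\log(2r)\le C\ep$, Lemma \ref{lem:res}(ii) gives
\begin{equation}\label{eq:Xi}
\PP(\Xi_1>x)\le C\sqrt\ep/x,\qquad\PP(\Xi_2>x)\le C\ep/x .
\end{equation}
Thus the event $\cG=\{\Xi_1,\Xi_2\le\ep^{1/4}\}\in\cF$ satisfies $\PP(\cG^c)\le C\ep^{1/4}$.

On $\{\Xi_2\le\beta/2\}$, Lemma \ref{lem:res} applies to $\hK$ conditionally on $\cF$. With $\Theta=\|\hS V\|+\|V\|+\|TV\|$, it gives
\begin{equation}\label{eq:Theta}
\PP(\Theta>x\mid\cF)\le C\ep(\sqrt L+\Xi_1)(1+\Xi_1)/x .
\end{equation}
We shall repeatedly use that a tail bound $\PP(Z>x)\le b/x$ implies $\E\min(1,Z)\le C\min(1,b)^{9/10}$. For example, on $\cG$ the variable $\|TV\|$ has conditional tail at most $C\ep^{5/4}/x$, so
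\begin{equation}\label{eq:TV}
\E[\min(1,\|TV\|);\cG]=o(\ep).
\end{equation}

\begin{lemma}\label{lem:tight}
Let $F\in\mathcal D$.

\noindent(i) $\E[|F(\xi_{r'})-F(\xi_r)|;\cG^c]\le\|F\|(C\ep+o(\ep))$.

\noindent(ii) $|\E F(\xi_{r'})-\E F(\xi_r)|\le C_L\|F\|\ep$.

\noindent(iii) The laws of the $\xi_r$ are tight on the state space as $\ep\to0$.
\end{lemma}

\begin{proof}
(i) We have $|\partial F/\partial\sqrt R|\le\|F\|/|a|$. So by \eqref{eq:step} the increment of $F$ is at most $C\|F\|\min(1,\Theta)$. By \eqref{eq:Xi} and \eqref{eq:Theta},
\[
\E[\min(1,\Theta);\cG^c]\le C\ep+C_L\ep^{9/10}\big(\PP(\cG^c)+\E\,\Xi_1^{9/10}\big)+C\,\E\min(1,\ep\Xi_1^2)^{9/10}.
\]
By \eqref{eq:Xi}, the middle term is $o(\ep)$ and the last is at most $C\ep$.

(ii) Work on $\cG$. By polarization, $\Gamma-1=\sum_\iota Y_\iota\mathsf A_\iota$ is a sum of boundedly many terms. The $\mathsf A_\iota$ are bounded matrices, and $Y_\iota=\ep\langle v_\iota,\hK^{-1}v_\iota\rangle$ with $\cF$-measurable $v_\iota$ of norm at most $C_L$. By Taylor's formula, the increment of $F$ differs from
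\begin{equation}\label{eq:lin}
\sum_\iota\frac{Y_\iota}{1+Y_\iota^2}\,\langle\nabla_aF(\xi_r),\mathsf A_\iota a_r\rangle
\end{equation}
by at most $C_L\|F\|\min(1,\sum Y_\iota^2+\|V\|^2+\|TV\|)$. Both this error and \eqref{eq:lin} have expectation $O_L(\|F\|\ep)$ on $\cG$, by Lemma \ref{lem:res}(i),(ii) and \eqref{eq:TV}.

(iii) Let $\ell$ be $\log|a|$ or $\log(R+|a|^2)$. Let $F=f(\ell/\Lambda)$, where $f$ is smooth, $0\le f\le1$, $f=0$ near $0$, and $f=1$ outside $[-1,1]$. By \eqref{eq:step} and the bound on $\Gamma^{-1}$, the increment of $\ell$ is at most $C\log(2+\Theta)$ in absolute value. All the derivative terms in $\|F\|$ are $O(1/\Lambda)$, and $\E[\log_+\Theta;\cG]\le C_L\ep$ by \eqref{eq:Theta}. So the argument for (ii) bounds the mean increment on $\cG$ by $C_L\ep/\Lambda$. Sum this and (i) over $O(1+1/(\ep D))$ steps. For large $\Lambda$ we get
\[
\E F(\xi_r)\le C/D+C_L/\Lambda+o(1).
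\]
Choose $D$ large and then $\Lambda$ large.
\end{proof}

By Lemma \ref{lem:tight}(ii) with $L=2$, and by (iii), every subsequence has a further subsequence along which
\begin{equation}\label{eq:limit}
\xi_r\Rightarrow\sP_u\quad\text{whenever }\kappa\ep\log r\to u,
\end{equation}
for some weakly continuous family $(\sP_u)$. We fix such a subsequence, and may assume that $\alpha\to\alpha_\infty\in(0,1)$. If $\alpha_\infty$ is irrational, put $u_*=0$. Otherwise we may assume that $\kappa\ep\log(1/|\alpha-\alpha_\infty|)\to u_*\in[0,\infty]$.

Let $\mathbb H_u$ be the finite group generated by $e^{2\pi i\alpha_\infty}$ if $u<u_*$, and the unit circle if $u>u_*$. Suppose $\kappa\ep\log r\to u\notin\{0,u_*\}$. By Weyl's criterion, $e^{2\pi i\alpha y}$ becomes equidistributed on $\mathbb H_u$ as $y/r$ runs through any fixed interval. In both cases the uniform law on $\mathbb H_u$ has mean zero.

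In this section, $\mu_u$ denotes the law of $(s_1,\zeta s_2)$, where $s$ is distributed under $\sP_u$ and $\zeta$ is independent and uniform on $\mathbb H_u$.

Now take $r'=Lr$ and $\kappa\ep\log r\to u\notin\{0,u_*\}$. Let $\mathsf J=\{x\in\R:1\le|x|\le L\}$. For a Lipschitz function $f:\mathsf J\to\R^4$, put $v_f(y)=r^{-1/2}\hS_y^Tf(y/r)$. On $\cG$, this vector changes by $O(\ep^{1/4})$ in norm if $\hS$ is replaced by $S_J$. Hence, by equidistribution,
\begin{equation}\label{eq:norm}
\|v_f\|^2\to\int_{\mathsf J}|f|^2\quad\text{uniformly on }\cG .
\end{equation}
Let $N$ be the number of eigenvalues of $\hK$ in $[-\Delta_0\ep/r,\Delta_0\ep/r]$, where $\Delta_0$ is fixed. The next lemma describes the resonances, that is, the event $N\ge1$.

\begin{lemma}\label{lem:reson}
Given $f_1,\ldots,f_d$, write $v_k=v_{f_k}$ and
\[
\mathbf Y=\Big(\ep\langle v_k,\hK^{-1}v_l\rangle,\ \ep^2r^{-1}\langle\hK^{-1}v_k,\hK^{-1}v_l\rangle\Big)_{k,l}.
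\]
For bounded continuous $\Phi$, the quantity $\ep^{-1}\E[\Phi(\xi_r,\mathbf Y);\cG,N\ge1]$ converges to
\[
2\rho\int\sP_u(d\xi)\int_{\mathsf J}dx\int_{-\Delta_0}^{\Delta_0}d\Delta\int\mu_u(d\sigma)\,\Phi\Big(\xi,\Big(\frac{c_kc_l}{\Delta},\frac{c_kc_l}{\Delta^2}\Big)_{k,l}\Big),
\]
where $c_k=\langle f_k(x),\sigma\rangle$.
\end{lemma}

\begin{proof}
We may define the $v_k$ with $S_J$ in place of $\hS$. Indeed, by Lemma \ref{lem:res}(ii), on $\cG$ this changes $\ep\langle v_k,\hK^{-1}v_l\rangle$ or $\ep r^{-1/2}\hK^{-1}v_k$ by more than a fixed amount with probability $O(\ep^{5/4})$.

Conditionally on $\cF$, apply Lemma \ref{lem:KR} to $\hK-\lambda$ and the function $\Phi/N$, restricted to $|\lambda|\le\Delta_0\ep/r$. Sum over the sites $y\in J$ and put $\lambda=\ep\Delta/r$. Our quantity becomes
\[
\frac1r\sum_{y\in J}\int_{-\Delta_0}^{\Delta_0}\E\big[\mathcal J\,\Phi(\xi_r,\mathbf Y^*)/N^*;\cG\big]\,d\Delta ,
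\]
where a star indicates that $G^*$ is used. The integrand is bounded, and $\mathcal J\to2\rho$ in $L^1$ on $\cG$. So it suffices to consider a fixed $\Delta\ne0$, and sites $y$ at distance at least $cr$ from $J^c$, for a fixed $c>0$.

Let $e'$ be the unit vector used in Lemma \ref{lem:KR}. Then $\cE(0)e'$ is the restriction to $J$ of the cavity vector at $y$ of $K$ on $I_{r'}\setminus\{0\}$. Let $\psi$ be the cavity vector at $y$ for the interval of radius $\lfloor cr\rfloor$ around $y$. It is independent of $\cF$. By translation, $(S\psi,\|\psi\|^2)$ has the law of $\xi_{\lfloor cr\rfloor}$ with the second component of $a$ multiplied by $e^{2\pi i\alpha y}$. In particular it is tight. Lemma \ref{lem:stab} gives
\[
\|\cE(0)e'-\psi\|=o_P(1),\qquad\sqrt r\,\langle v_f,\cE(0)e'\rangle=\langle f(y/r),S\psi\rangle+o_P(1).
\]
For the second relation we also used the first bound of that lemma, with $A$ built from the difference quotients of $f$, so that $\|A\|_2=O(r^{-1/2})$. The same holds with $ie'$ in place of $e'$. Thus $\|\cE(0)\|$ and $\sqrt r\,\cE(0)^Tv_f$ are tight.

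Let $H=\hK_{J\setminus\{y\}}$. By Lemma \ref{lem:res}(ii), on $\cG$ both $\|H^{-1}\|$ and $\|(H-\lambda)^{-1}\|$ are $O_P(r)$. The resolvent identity then gives $\|\cE(\lambda)-\cE(0)\|=O_P(\ep)$. It also gives
\[
G_y^*-\Sigma(0)=\big[G_y^*-\Sigma(\lambda)\big]+\lambda\,\cE(\lambda)^T\cE(0).
\]
The bracket is a symmetric $2\times2$ matrix that annihilates $e'$ and has trace $-2E+o_P(1)$. Consequently
\[
\lambda\big(G_y^*-\Sigma(0)\big)^{-1}=e'e'^T/\|\psi\|^2+o_P(1).
\]
Insert this in the Schur complement formula
\[
(\hK^*)^{-1}=H^{-1}+\cE(0)\big(G_y^*-\Sigma(0)\big)^{-1}\cE(0)^T .
\]
We find that $\lambda(\hK^*)^{-1}$ is within $o_P(1)$ of a rank one projection, so $N^*=1$ with probability tending to one. Moreover $\ep\langle v_k,H^{-1}v_l\rangle$ and $\ep r^{-1/2}\|H^{-1}v_k\|$ are $O_P(\ep)$. Therefore
\[
\mathbf Y^*=(c_kc_l/\Delta,\ c_kc_l/\Delta^2)_{k,l}+o_P(1),\qquad c_k=\langle f_k(y/r),S\psi\rangle/\|\psi\| .
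\]
Average over $y$, using \eqref{eq:limit} and equidistribution.
\end{proof}

A priori, rare resonances with very large $\sigma$ could affect the flow and yet be invisible in $\mu_u$. We measure their effect by the \emph{defect}
\[
\delta_u=2-\mu_u(|s|^2).
\]
For $F\ge0$, put $F^*(a,R)=F+|a||\nabla_aF|+|a|^2\sup_{|a'-a|\le|a|/2}|\nabla_a^2F(a',R)|$.

\begin{prop}\label{prop:ineq}
For $u\notin\{0,u_*\}$, the matrix $\mathsf C_u=\int\sigma\sigma^T\mu_u(d\sigma)$ satisfies $\mathsf C_u\le\frac12$. For $0\le F\in\mathcal D$, $D\ge2$ and $u_0<u_1$,
\begin{equation}\label{eq:ineq}
\sP_{u_1}(F)-\sP_{u_0}(F)\ge\int_{u_0}^{u_1}\Big[\sP_u(\cL_{\mu_u}F)-\frac{C\|F\|}D-C\delta_u\,\sP_u(F^*)\log D\Big]du .
\end{equation}
\end{prop}

\begin{proof}
We estimate $\ep^{-1}\E[F(\xi_{Lr})-F(\xi_r)]$, letting first $\ep\to0$ and then $\Delta_0\to\infty$.

\smallskip\noindent\textbf{Step I: scalar estimates.}
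Let $Y=\ep\langle v_f,\hK^{-1}v_f\rangle$, let $c>0$, and let $\Psi$ be bounded and continuous. By Lemma \ref{lem:res}(i) and \eqref{eq:norm},
\[
\ep^{-1}\E\Big[\Psi(\xi_r)\frac Y{1-\ii cY};\cG\Big]\to\sP_u(\Psi)\,\mathfrak m\int|f|^2 .
\]
The part with $N\ge1$ is given by Lemma \ref{lem:reson}. For $b\ge0$, the integral $\int_{-\Delta_0}^{\Delta_0}b(\Delta-\ii cb)^{-1}d\Delta$ is purely imaginary, and its imaginary part increases to $\pi b$. Subtracting, we obtain in the iterated limit
\begin{align}
\ep^{-1}\E\Big[\Psi(\xi_r)\frac Y{1+c^2Y^2};\cG,N=0\Big]&\to\sP_u(\Psi)\re\mathfrak m\int|f|^2,\label{eq:re}\\
\ep^{-1}\E\Big[\Psi(\xi_r)\frac{cY^2}{1+c^2Y^2};\cG,N=0\Big]&\to\sP_u(\Psi)\,\pi\rho\int\langle f,(1-2\mathsf C_u)f\rangle .\label{eq:im}
\end{align}
For $\Psi=1$ the left side of \eqref{eq:im} is non-negative. Hence $\mathsf C_u\le\frac12$, and so $0\le1-2\mathsf C_u\le2\delta_u$.

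\smallskip\noindent\textbf{Step II: the event $\cG\cap\{N\ge1\}$.}
The matrices $\hS V$ and $V^TV$ are linear functions of $\mathbf Y$, when the $f_k$ are the coordinate vectors and the coordinate vectors divided by $x$. By \eqref{eq:step}, \eqref{eq:TV} and Lemma \ref{lem:reson}, the limiting jump is
\[
(a,R)\mapsto(a+\tau\sigma,R+\tau^2),\qquad\tau=-\frac{E\,\omega(\sigma,a)}{2\pi x\Delta}.
\]
Change variables from $\Delta$ to $\tau$, and note that $\int_{\mathsf J}dx/|x|=2\log L$. In the iterated limit, this event contributes
\[
2\rho\cdot\frac E{2\pi}\cdot2\log L\cdot\sP_u(\cL_{\mu_u}F)=\kappa\log L\cdot\sP_u(\cL_{\mu_u}F).
\]

\smallskip\noindent\textbf{Step III: the event $\cG\cap\{N=0\}$.}
Use \eqref{eq:CD} with $z_0=0$ and $z_j=\ii2^jr$ for $1\le j\le D$. This gives
\[
\Gamma=(1+Z_{D+1})(1+Z_D)\cdots(1+Z_1),
\]
where $Z_{D+1}=\Gamma(z_D)-1$, and $1+Z_j$ is the last factor in \eqref{eq:CD} for $(z,z')=(z_j,z_{j-1})$. The functions $1/x$, $2^{j/2}(x-\ii2^j)^{-1}$ and $L^{-1/2}$ have $L^2(\mathsf J)$ norms bounded independently of $j$ and $L$. By polarization, each $Z_j$ is thus a combination, with bounded matrix coefficients, of boundedly many variables $Y_\iota$ as in Step I, with $\int|f_\iota|^2\le C$. There are at most $CD$ of these variables. Write $\re\sum_jZ_j=\sum_\iota Y_\iota\mathsf A_\iota$.

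If $\hK^{-1}$ is replaced by the identity, then $\sum_jZ_j$ telescopes to $-\gamma\hS X^{-1}\hS^T\Omega$. On $\cG$ this is $o(\ep)$, by equidistribution and because $\int_{\mathsf J}dx/x=0$. Therefore
\begin{equation}\label{eq:drift}
\sum_\iota\mathsf A_\iota\int|f_\iota|^2=0 .
\end{equation}

Let $\Upsilon=\sum_\iota\min(1,|Y_\iota|)$. The increment of $F$ is at least the linear term \eqref{eq:lin}, formed with the present $Y_\iota$ and $\mathsf A_\iota$, minus
\[
CF^*(\xi_r)\min(\Upsilon,\Upsilon^2)+C\|F\|\min(1,\|V\|^2+\|TV\|).
\]
When $\Upsilon$ is below a small constant, this is Taylor's formula. Otherwise it follows from $F(\xi_{Lr})\ge0$.

The linear term contributes nothing in the limit, by \eqref{eq:re} and \eqref{eq:drift}. The term with $V$ also contributes nothing, by \eqref{eq:TV} and because Lemma \ref{lem:res}(iii) gives $\E[\|V\|^2;\cG,N=0]\le C_L\ep/\Delta_0$. For the remaining term, treat the $Y_\iota$ with $|Y_\iota|\le1/D$ by the Cauchy--Schwarz inequality. This gives
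\[
\min(\Upsilon,\Upsilon^2)\le C\sum_\iota\min(DY_\iota^2,|Y_\iota|,1)\le C\sum_\iota\sum_{0\le k\le\log_2D}\frac{2^kY_\iota^2}{1+4^kY_\iota^2}.
\]
By \eqref{eq:im}, its contribution is at least $-C\delta_u\sP_u(F^*)D\log D$.

\smallskip
Finally, $\cG^c$ contributes at least $-C\|F\|$, by Lemma \ref{lem:tight}(i). One step advances $u$ by $\kappa\ep\log L=\kappa\ep D\log2$. Summing over the steps gives \eqref{eq:ineq} by Fatou's lemma, which applies because of Lemma \ref{lem:tight}(ii).
\end{proof}

The error in \eqref{eq:ineq} grows only like $\log D$. This is slow enough to show that the defect vanishes.

\begin{prop}\label{prop:energy}
For all $u$ we have $\sP_u(|s|^2)=2$, and $\sP_u(|s|^4)$ is locally bounded. Moreover $\mathsf C_u=\frac12$ for $u\notin\{0,u_*\}$, and $\frac d{du}\sP_u(F)=\sP_u(\cL_{\mu_u}F)$ in integrated form for all $F\in\mathcal D$.
\end{prop}

\begin{proof}
Let $\Lambda\ge2$ be an integer, $\varphi(x)=\Lambda x/(\Lambda+x)$ and $F=\varphi(|s|^2)$. Then $\|F\|\le C\Lambda^2$ and $F^*\le CF$. Put
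\[
d(u)=2-\sP_u(F)=\delta_u+\sP_u\Big(\frac{|s|^4}{\Lambda+|s|^2}\Big).
\]
Rotations of the second coordinate preserve $\omega$ and $F$. So $\sP_u(\cL_{\mu_u}F)$ is the integral of $\frac12(\cL_\sigma F(s)+\cL_sF(\sigma))$ against $\mu_u\otimes\mu_u$.

Write $x=|s|^2$, $x'=|\sigma|^2$ and $h(z)=\varphi(z)+\varphi(x+x'-z)$. Then
\[
\cL_\sigma F(s)+\cL_sF(\sigma)=|\omega(\sigma,s)|\pv\int_{-\pi/2}^{\pi/2}\big[h(|s\cos\vartheta+\sigma\sin\vartheta|^2)-h(x)\big]\frac{d\vartheta}{\sin^2\vartheta}.
\]
On $[0,x+x']$ the function $h$ is concave, with $0\le h\le2\Lambda$ and $|h''|\le4/\Lambda$. Since $h(x)=h(x')$, we have $h(x\cos^2\vartheta+x'\sin^2\vartheta)\ge h(x)$. So the bracket, averaged over $\pm\vartheta$, is at least $-C\min(xx'\vartheta^2/\Lambda,\Lambda)$. Integrating, and using $|\omega(\sigma,s)|\le\sqrt{xx'}$, we get
\[
\cL_\sigma F(s)+\cL_sF(\sigma)\ge-Cxx'\min\Big(1,\frac{\sqrt{xx'}}\Lambda\Big)\ge-Cxx'\Big(\frac x{\Lambda+x}+\frac{x'}{\Lambda+x'}\Big).
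\]
Thus $\sP_u(\cL_{\mu_u}F)\ge-Cd(u)$, and \eqref{eq:ineq} yields
\begin{equation}\label{eq:gron}
d(u_1)\le d(u_0)+C\int_{u_0}^{u_1}\big[d(u)+\Lambda^2/D+\delta_u\log D\big]du .
\end{equation}

Suppose that $\Lambda d(u_0)$ is bounded in $\Lambda$, which is true for $u_0=0$. Take $D=\Lambda^3$ and use $\delta_u\le d(u)$. Gronwall's lemma gives
\[
\delta_u\le\big(d(u_0)+C/\Lambda\big)\Lambda^{C_1(u-u_0)},
\]
with $C_1$ independent of $u_0$ and $\Lambda$. Letting $\Lambda\to\infty$ shows that $\delta_u=0$ on $[u_0,u_0+1/(2C_1)]$. On this interval we may now let $D\to\infty$ in \eqref{eq:gron}, which gives $d(u)\le e^{C(u-u_0)}d(u_0)$. So $\Lambda d(u)$ stays bounded, and the argument can be repeated.

Hence $\delta_u=0$ throughout, and $\sP_u(|s|^4)=\lim_\Lambda\Lambda d(u)$ is locally bounded. Since $\mathsf C_u\le\frac12$ and $\tr\mathsf C_u=2$, we have $\mathsf C_u=\frac12$. To obtain the equation, apply \eqref{eq:ineq} to $\|F\|\pm F$ and let $D\to\infty$.
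\end{proof}

\section{The kinetic equation}\label{sec:kin}
The weak equation extends beyond $\mathcal D$ by truncation and dominated convergence. It holds for $\log|a|$ and $\log(R+|a|^2)$, because their smooth truncations satisfy $|\cL_\sigma F|\le C(1+|\sigma|^2)$ uniformly. It holds for $C^2$ functions of $s$ with bounded second derivatives, because these satisfy $|\cL_\sigma F|\le C|s||\sigma|(1+|s|^2+|\sigma|^2)$. Hence it also holds for $\log R=\log(R+|a|^2)-\log(1+|s|^2)$.

\begin{lemma}\label{lem:growth}
Every limit $(\sP_u)$ in \eqref{eq:limit} satisfies $\pi u\le\sP_u(\log R)\le2\pi u$. Moreover, for $x\ge1$,
\[
\sP_u(\log R\le\pi u-2x)\le Cu/x^2+2e^{-x},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For complex $z$ we have $\pv\int\log|1+\tau z|^2\,\tau^{-2}d\tau=2\pi|\im z|$. It follows that $\cL_\sigma\log R=2\pi|\omega(\sigma,s)|$. Since $\mathsf C_u=\frac12$ and $\sP_u(|s|^2)=2$, the mean of $\omega(\sigma,s)^2$ is $1$. This gives the upper bound.

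Let $\hat a=a/|a|$, and let $\sigma^\perp$ be the component of $\sigma$ orthogonal to $a$. The same integral gives
\[
\cL_\sigma\log|a|^2=2\pi|\omega(\sigma,\hat a)|\,|\sigma^\perp|\ge2\pi\,\omega(\sigma,\hat a)^2 .
\]
So $\cL_{\mu_u}\log|a|^2\ge\pi$, and $\sP_u(\log|a|^2)\ge\log2+\pi u$. By Jensen's inequality $\sP_u(\log|s|^2)\le\log2$, and the lower bound follows.

Finally, let $f$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $F=f(1+(\log|a|^2-\pi u)/x)$. Since $\int(\log|1+\tau z|)^2\tau^{-2}d\tau\le C|z|$, Taylor's formula gives $(\partial_u+\cL_{\mu_u})F\ge-C/x^2$. Hence $\sP_u(\log|a|^2\le\pi u-x)\le Cu/x^2$. Combine this with $\sP_u(|s|^2\ge e^x)\le2e^{-x}$.
\end{proof}

We prove uniqueness by moving the equation to a compact space. Let $\mathbb S$ be the unit sphere of $\R^6$. Let $\omega$ act on the first four coordinates, and write $\hat p=p/|p|$. For $p,q\in\mathbb S$, let $k$ be one of
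\[
k_1=|\omega(p,q)|\,|p+\tau q|^2\,1_{|\tau|\le1},\qquad k_2=|\omega(p,q)|,
\]
and put $\mathcal A_qf(p)=\pv\int[f(\widehat{p+\tau q})-f(p)]\,k\,\tau^{-2}d\tau$. Consider the equation
\begin{equation}\label{eq:sphere}
\frac d{du}\varpi_u(f)=3\iint\mathcal A_qf(p)\,\varpi_u(dp)\,\nu_u(dq),\qquad f\in C^\infty(\mathbb S).
\end{equation}

\begin{lemma}\label{lem:uniq}
Let $(\varpi,\nu)$ and $(\tilde\varpi,\tilde\nu)$ be weakly continuous families of probability measures that satisfy \eqref{eq:sphere}, with $\varpi_0=\tilde\varpi_0$. If $\nu=\tilde\nu$, or if $(\nu,\tilde\nu)=(\varpi,\tilde\varpi)$, then $\varpi=\tilde\varpi$.
\end{lemma}

\begin{proof}
For small $\eta>0$, let $c(p,\tilde p)=(|p-\tilde p|^2+\eta^2)^{1/2}$. Let $\mathsf w(u)$ be the optimal cost of transporting $\varpi_u$ to $\tilde\varpi_u$. It is continuous, $\mathsf w\ge\eta$, and $\mathsf w(0)=\eta$.

Fix $u$. Take an optimal coupling $\mathsf q$ and Kantorovich potentials $f,\tilde f$. Thus $f(p)+\tilde f(\tilde p)\le c(p,\tilde p)$, with equality $\mathsf q$-almost everywhere. Each potential is an infimum of functions of the form $c(\cdot,p')+\text{const}$. So it is $1$-Lipschitz, and its second differences at step $h$ are at most $C|h|^2/\eta$. Averaging over small rotations gives smooth approximations with the same bounds. For these, the jumps with $|\tau|<\eta^2$ contribute at most $C\eta$ to $\mathcal A_qf$.

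Let $\mathcal A^>$ denote the remaining part of $\mathcal A$, which is a bounded operator. For $u'<u$, duality gives
\[
\mathsf w(u)-\mathsf w(u')\le(\varpi_u-\varpi_{u'})(f)+(\tilde\varpi_u-\tilde\varpi_{u'})(\tilde f).
\]
Hence the upper left derivative of $\mathsf w$ at $u$ is at most
\[
C\eta+3\iint\big[\mathcal A^>_qf(p)+\mathcal A^>_{\tilde q}\tilde f(\tilde p)\big]\,\mathsf q(dp,d\tilde p)\,\mathsf q'(dq,d\tilde q).
\]
Here $\mathsf q'$ is the diagonal coupling in the first case, and $\mathsf q'=\mathsf q$ in the second.

Let $p',\tilde p'$ be the positions after the jump with parameter $\tau$, and let $k,\tilde k$ be the two rates. Put $b=|p-\tilde p|+|q-\tilde q|$. Then
\begin{multline*}
k[f(p')-f(p)]+\tilde k[\tilde f(\tilde p')-\tilde f(\tilde p)]\\
\le\min(k,\tilde k)\,[c(p',\tilde p')-c(p,\tilde p)]+C|k-\tilde k|\min(1,|\tau|)\le Cb\min(1,|\tau|).
\end{multline*}
To see the last inequality, note that $|k-\tilde k|\le Cb$. For $|\tau|\le\frac12$, the displacement $p'-p$ is $C|\tau|$-Lipschitz in $(p,q)$. For $|\tau|>\frac12$, use $k\le C\min(1,|p+\tau q|)$, which holds because $\omega(p,q)=\omega(p+\tau q,q)$.

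Integrating against $\tau^{-2}d\tau$ over $|\tau|\ge\eta^2$ bounds the derivative by $C\log(1/\eta)\,\mathsf w(u)$. So $\mathsf w(u)\le\eta^{1-Cu}$. Letting $\eta\to0$ gives $\varpi_u=\tilde\varpi_u$ for $u<1/C$, and we iterate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kinetic}]
\textbf{Uniqueness.} Take a solution, and let $g$ be an independent standard Gaussian. Let $p=(s,g,0)\in\R^6$, and let $q$ be an independent copy. For smooth even $f$ on $\mathbb S$, put $F(p)=|p|^2f(\hat p)$. Apply the equation to the average of $F$ over $g$. By the rotation invariance of a pair of Gaussians,
\[
\frac d{du}\E F(p)=\E\,|\omega(p,q)|\pv\int\Big[\frac{F(p+\tau q)}{1+\tau^2}-F(p)\Big]\frac{d\tau}{\tau^2}.
\]
Average this with the expression obtained by exchanging $p$ and $q$ and replacing $\tau$ by $1/\tau$. The result is
\[
\frac12\,\E\,|\omega(p,q)|\pv\int\big[F(p+\tau q)-F(p)-\tau^2F(q)\big]\frac{d\tau}{\tau^2},
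\]
with principal values at $0$ and $\infty$. For $f=1$ it vanishes, so $\E|p|^2=3$.

Let $\nu_u$ be the symmetric probability measure on $\mathbb S$ with $\nu_u(f)=\frac13\E F(p)$ for even $f$. The last integrand is homogeneous of degree two in each of $p$ and $q$, so we may replace them by unit vectors with law $\nu_u$. By the same exchange, $|\tau|>1$ contributes as much as $|\tau|<1$. On $|\tau|<1$ we may replace $F(q)$ by $F(p)$, by symmetry, and then $1+\tau^2$ by $|p+\tau q|^2$, since the difference is odd in $\tau$. We obtain \eqref{eq:sphere} with $k=k_1$ and $\varpi=\nu$. For odd $f$ both sides vanish. So Lemma \ref{lem:uniq} determines $\nu_u$.

Next let $\varpi_u$ be the law of the direction of $(a,\sqrt R\,g,1)$. The function $(a,R)\mapsto\E f(\widehat{(a,\sqrt R\,g,1)})$ belongs to $\mathcal D$. For it, \eqref{eq:kin} is exactly \eqref{eq:sphere} with $k=k_2$ and the $\nu_u$ just found. So Lemma \ref{lem:uniq} determines $\varpi_u$, and hence the law of $(a,\sqrt R\,g)$. The characteristic function of this vector is $\sP_u(e^{i\langle\xi,a\rangle-R\xi_5^2/2})$, which determines $\sP_u$.

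\smallskip\noindent\textbf{Existence.} In Section \ref{sec:flow}, let $\alpha$ tend to an irrational number, so that $\mathbb H_u$ is the circle for all $u>0$. Average the limit \eqref{eq:limit} over rotations of $a_2$. These rotations commute with $\cL_{\mu_u}$. By Proposition \ref{prop:energy}, the averaged family solves \eqref{eq:kin} with the required initial law, on any given bounded time interval. By uniqueness these solutions are consistent. Averaging does not change the law of $R$, so Lemma \ref{lem:growth} gives the remaining assertions.
\end{proof}

\section{The eigenvectors}\label{sec:eig}
\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $\chi$ be continuous with compact support in $(0,\infty)$, and let $f$ be Lipschitz. Normalize the solutions of \eqref{eq:pencil} by $\langle\phi,M\phi\rangle=1$. The Fourier weights of the corresponding eigenvector are within $O(\ep)$ of $(|\phi(y)|^2)_y$ in $\ell^1$. The one-dimensional sites contribute $O(1/m)$ to the average over eigenvectors.

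Apply Lemma \ref{lem:KR} to $G-EM$ at each of the remaining $m/2+O(1)$ sites. By dominated convergence, under Assumption 1 alone,
\begin{equation}\label{eq:final}
\E\,\chi(E_n)f(W_n)=\int\chi(E)\rho(E)\,\frac2m\sum_{0<x<m/2}\E f\big(\|\widetilde\psi_x\|^{-2}\big)\,dE+o(1).
\end{equation}
Here $\widetilde\psi_x$ is the cavity vector of $G-EM$ at $x$. Negative energies follow from the symmetry $A_n\mapsto-A_n$. Taking $f=1$ shows that the law of $E_n$ converges to $\rho$, so no mass escapes to $0$ or $\infty$.

Suppose $t_n\to t<\infty$, and fix $E$ and a small $\delta>0$. Take $r=\lfloor\delta m\rfloor$ and $2\delta m\le x\le(\frac12-2\delta)m$. By Lemma \ref{lem:stab} with $A=1$, and by Lemma \ref{lem:tight}(iii), $\|\widetilde\psi_x\|^2$ is within $o_P(1)$ of a copy of $\|\psi_r\|^2$. Also $\kappa(E)\ep\log r\to\kappa(E)t$.

Under Assumption 2, the proof of Theorem \ref{thm:kinetic} shows that every subsequential limit of $\|\psi_r\|^2$ has the law of the variable $R_{\kappa(E)t}$ of that theorem. The sites left out form a proportion $O(\delta)$. Let $\delta\to0$ in \eqref{eq:final}.
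\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
We have $(\max_yw_v(y))^2\le\sum_yw_v(y)^2\le\max_yw_v(y)$. So the two properties are equivalent to $\E W_n\to1$ and $\E W_n\to0$ respectively. By passing to subsequences, it suffices to treat the following three cases. In the first two, the reduction to $\|\psi_r\|^2$ in the previous proof applies, as it did not use irrationality.

\smallskip\noindent\textbf{Case I: $t_n\to0$.} Then $\|\psi_r\|^2\to1$ in probability by \eqref{eq:limit}, and so $\E W_n\to1$.

\smallskip\noindent\textbf{Case II: $t_n\to t\in(0,\infty)$.} Fix $E$ and put $u=\kappa(E)t>0$. The variables $\|\psi_r\|^2$ are tight. By Lemma \ref{lem:growth}, no subsequential limit is identically $1$. Hence the upper limit of $\E\|\psi_r\|^{-2}$ is less than $1$, and by Lemma \ref{lem:tight}(ii) it does not depend on $\delta$. By Lemma \ref{lem:growth} and Jensen's inequality, the lower limit is at least $e^{-2\pi u}$. Fatou's lemma in \eqref{eq:final} gives
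\[
0<\liminf\E W_n\le\limsup\E W_n<1 .
\]

\smallskip\noindent\textbf{Case III: $t_n\to\infty$.} Fix $E$ and an arbitrary $u>0$. Choose $r$ with $\kappa(E)\ep\log r\to u$, so that $r=o(m)$. For $x$ as before, apply Lemma \ref{lem:stab} with $A$ the projection onto $I$. It shows that $\|\widetilde\psi_x\|$ is at least a copy of $\|\psi_r\|$, minus $o_P(1)$. By Lemma \ref{lem:growth}, $\limsup\E\|\widetilde\psi_x\|^{-2}$ is bounded by a quantity that tends to $0$ as $u\to\infty$. Hence $\E W_n\to0$ by \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Suppose the assertion fails along a sequence of values $\theta_1\to\infty$. For each of them, choose $n$ so large that $\log n\ge\theta_1^2$ and $|n/m-\theta_1|\le\eta/2$, while $\E\max_yw_v(y)>\eta$. The resulting sequence satisfies Assumption 1 and has $t_n\to\infty$. This contradicts Theorem \ref{thm:threshold}(ii).
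\end{proof}

\end{document}
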